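# Tight Error Bounds for Update Pushing under a Reception Budget in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DRACO framework of Jeong and Kountouris, users exchange updates made of $B$ local stochastic gradient steps. Each user accepts at most $\Psi$ updates per period, and a hub overwrites all models when the period ends. We study the smallest expected squared gradient norm that these rules allow after $R$ periods. The losses are $L$-smooth and possibly nonconvex, with initial gap $\mathcal F$, gradient variance $\sigma^2$ and unrestricted dimension. The designer may choose the number of users, the links, the schedule, the step sizes and arbitrary real aggregation weights. We prove that every such protocol has worst-case error at least a constant times

$$\min\Big\{L\mathcal F,\ \frac{\sigma^2\ell^2}{B\Psi}\Big\},\qquad \ell=\log\Big(1+\Big(\frac{L\mathcal FB\Psi}{R\sigma^2}\Big)^{1/4}\Big).$$

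An explicit protocol attains this bound up to a universal constant if $\Psi\ge10^4\ell^2$, the squared gradient divergence is at most $\sigma^2/B$, and enough users are available. Under these conditions the budget has two regimes. With a small budget, no number of users improves on the order of the rate of sequential stochastic gradient descent (SGD) on $B\Psi R$ gradients. With a large budget, the error decays as $(\log^2\Psi)/\Psi$ instead of $1/\sqrt\Psi$, even within one period.

## 1 Introduction

A wireless learning network may contain many devices, each of which can decode only a few messages. DRACO [1] builds this limit into asynchronous decentralized learning through three rules. A message carries one local update and never a model. A user accepts at most $\Psi$ messages per period. A period ends with *unification*, in which one user's model replaces all the others.

For $N$ users with gradient divergence $\zeta$, Theorem 1 of [1] states a bound on the squared gradient norm that includes the terms

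$$\frac{\mathcal F}{B\gamma\Psi}+\sigma^2+N\zeta^2,\qquad\text{for step sizes }\gamma\le\frac1{8BLN\Psi}.$$

The first term is then at least $8NL\mathcal F$, and the stated bound does not decrease with time. We ask how far it can be improved by any protocol that keeps the three rules.

A count suggests an answer. Unification discards every model except the hub's, so the final model is the initial one plus a combination of at most $B\Psi R$ stochastic gradients. With that many gradients, the noise term of SGD is $\sqrt{L\mathcal F\sigma^2/(B\Psi R)}$ [2], and no method that computes only that many has a better order [3]. However, the count ignores *where* those gradients are evaluated. The hub's senders have received messages of their own, and so have their senders.

In this work, we determine the value of this indirect information through two constructions.

Firstly, we give a protocol, *tournament pushing*, that runs SGD along a chain of users while thinning its history. Old updates are paired at random, and the loser of each pair hands its weight to the winner. The handover is gradual, so it acts as a small gradient error instead of a jump in the model. For a target error $\epsilon^2\le\sigma^2/B$ and $\zeta^2\le\sigma^2/B$, the protocol emulates a whole SGD run within one period. Every model combines only $O\big(\frac{\sigma^2}{B\epsilon^2}\log^2\frac{L\mathcal F}{\epsilon^2}\big)$ updates (Theorem 1 and Corollary 2).

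Secondly, we prove a lower bound that holds for any number of users and any amount of computation, in sufficiently high dimension (Theorem 2). It applies even if a scheduler that knows the objective chooses the weights. The two bounds match, including the squared logarithm, under the conditions in the abstract (Corollary 1).

The resources counted here are receptions per user and unifications. Our protocol uses reliable links of its own choice, long periods and large effective steps. We do not claim that it saves time or total traffic.

### 1.1 Related Works

**Optimal decentralized learning.** The analysis in [1] follows Wang and Ji [4], who also amplify updates at the receiver. Optimal or nearly optimal complexities are known in terms of gossip rounds [5, 6] and link bandwidths [7]. In those models, a node can forward an aggregate of what it has received. If that were allowed here, one model could be passed along a path with $\Psi=1$, and the budget would impose no limit. Our question arises from the combination of rules in [1].

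**Lower bounds for stationary points.** Finding a point with gradient norm $\epsilon$ takes $\Omega(L\mathcal F\sigma^2/\epsilon^4)$ stochastic gradients for small $\epsilon$, both for SGD [8] and for general algorithms [3]. For convex losses, the noise term is $\sigma^2/\epsilon^2$ up to logarithms [9, 10], and Foster et al. [10] showed that a logarithm is necessary. These results charge for every gradient computed, so they give no bound when the number of users is unrestricted. Our hard instance borrows the zero-chain principle of Carmon et al. [11]. It also borrows from Drori and Shamir [8] the device of placing each noise sample in its own coordinates.

**Models made of few gradients.** Replacing a sum by a random sample of its terms is Maurey's method [12]. Repeated random halving on a dyadic tree is standard in streaming algorithms [13, 14]. The closest optimization methods are budgeted kernel learners, which prune the gradient expansion of the iterate by sampling [15] or projection [16] and are analyzed for convex losses. Limited-memory methods [17] restrict a different resource, since each stored vector may combine all past gradients. We know of no earlier matching bounds on the number of gradients in the iterates of a nonconvex stochastic method.

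## 2 System Model

A network of $N$ users seeks a stationary point of

$$f(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x),\qquad\mathbf x\in\mathbb R^d.$$

User $i$ keeps a reference model $\mathbf x^{(i)}$ and can call a stochastic gradient oracle $g_i$. All users start at $\hat{\mathbf x}_0$. The integers $B,\Psi,R\ge1$ are given.

### 2.1 Local gradient computations

A *training* by user $i$ computes

$$\mathbf y_0=\mathbf x^{(i)},\qquad\mathbf y_{b+1}=\mathbf y_b-\gamma g_i(\mathbf y_b)\quad(0\le b<B),\qquad\Delta=\mathbf y_B-\mathbf y_0.$$

As in Algorithm 1 of [1], this creates the update $\Delta$ and leaves $\mathbf x^{(i)}$ unchanged.

### 2.2 Communication system

A *reception* by user $j$ performs $\mathbf x^{(j)}\leftarrow\mathbf x^{(j)}+q\Delta$. Here $q\in\mathbb R$, and $\Delta$ is any update created earlier by any user.

**Definition 1 (Update-pushing protocol).** A protocol fixes $N$ and a finite bound $Q$ on its total number of oracle calls. It runs for $R$ periods. Each period is a sequence of trainings and receptions, with at most $\Psi$ receptions per user. At the end of period $r$, one user is named the hub, and its model $\hat{\mathbf x}_r$ replaces every reference model. The events, step sizes, weights and hubs may be random, and may depend on the losses and on the entire past.

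The numbers $N$ and $Q$ can be arbitrarily large, but do not depend on the instance. Since updates may be received late or never, the definition covers all topologies, delays and packet losses.

We measure the error at the unified models $\hat{\mathbf x}_r$. These are the instants at which the proof in [1] evaluates its bound. We do not score the virtual average between unifications, which no user holds.

## 3 Tournament Pushing: Proposed Protocol

The protocol answers one question: *how can a user continue a long SGD run after hearing only a few of its updates?*

**Notations.** Logarithms are natural unless marked, and $t_+=\max\{t,0\}$. A *dyadic interval* is a set $I=\{k2^j,\dots,(k+1)2^j-1\}$ with integers $j,k\ge0$, and $\operatorname{end}(I)=(k+1)2^j$. If $|I|\ge2$, its left and right halves are $I'$ and $I''$.

A period creates updates $\Delta_0,\dots,\Delta_{T-1}$. Their indices play a knockout tournament. Each dyadic $I$ with $|I|\ge2$ has an independent fair sign $c_I$. Set $\operatorname{win}(\{u\})=u$, and let $\operatorname{win}(I)$ be $\operatorname{win}(I')$ if $c_I=1$ and $\operatorname{win}(I'')$ otherwise. Define

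$$G_I=|I|\,\Delta_{\operatorname{win}(I)},\qquad D_I=G_I-G_{I'}-G_{I''}=c_I(G_{I'}-G_{I''}).$$

Adding $D_I$ to a model moves the loser's weight to the winner. For an integer parameter $n\ge1$, we add it gradually, following the ramp

$$\lambda_I(t)=\min\Big\{1,\frac{(t-t_I)_+}{n|I|}\Big\},\qquad t_I=\operatorname{end}(I)+n|I|.$$

Let $\mathbf x_0$ be the common model at the start of the period. For $0\le t\le T$, put

$$\mathbf x_t=\mathbf x_0+\sum_{u<t}\Delta_u+\sum_{|I|\ge2}\lambda_I(t)D_I=\mathbf x_0+\sum_{u<t}w_{t,u}\Delta_u.\tag{1}$$

The weights $w_{t,u}$ are obtained by collecting coefficients. They depend only on the signs.

> **Algorithm 1: Tournament pushing**
>
> **Input:** $T,n,\gamma$.
>
> 1. Draw $(r^*,t^*)$ uniformly from $\{1,\dots,R\}\times\{0,\dots,T-1\}$.
> 2. In each period $r\le r^*$:
>    - Draw fresh signs and a uniformly random list of distinct users $i_0,\dots,i_T$.
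>    - For $u=0,\dots,T-1$, user $i_u$ trains once and broadcasts $\Delta_u$. Each user $i_t$ with $t>u$ and $w_{t,u}\ne0$ receives it with weight $w_{t,u}$.
>    - Unify with hub $i_T$ if $r<r^*$, and with hub $i_{t^*}$ if $r=r^*$.
> 3. Stay idle in the remaining periods.

User $i_t$ holds exactly $\mathbf x_t$ when its turn comes. Each update is broadcast once, and the whole schedule can be drawn before training starts.

### 3.1 Reception Count

**Lemma 1 (Few updates survive).** *The weights in (1) are nonnegative and satisfy $\sum_uw_{t,u}=t$. If $J\ge1$ is an integer and $T\le n2^{J+1}$, then for each $t\le T$ at most $5nJ$ of them are nonzero.*

*Proof.* Fix $t$. Call a singleton $\{u\}$ *settled* if $u<t$. Call a longer interval settled if $\lambda_I(t)=1$, that is, if $t\ge\operatorname{end}(I)+2n|I|$.

If $\lambda_I(t)>0$, then $t>\operatorname{end}(I)+n|I|$, so both halves of $I$ are settled. The maximal settled intervals therefore partition $\{0,\dots,t-1\}$, and telescoping gives

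$$\sum_{u<t}\Delta_u+\sum_{I\text{ settled},\,|I|\ge2}D_I=\sum_{I\text{ maximal settled}}G_I.$$

Every remaining nonzero term in (1) has $0<\lambda_I(t)<1$, and its two halves are maximal settled intervals. It replaces $G_{I'}+G_{I''}$ by $(1-\lambda_I(t))(G_{I'}+G_{I''})+\lambda_I(t)G_I$. Hence the weights are nonnegative, sum to $t$, and are supported on the winners of maximal settled intervals.

A settled interval is a singleton or has $2n|I|<T$. Its length is thus one of $2^0,\dots,2^{J-1}$. If it is maximal, its parent is unsettled, so

$$t-(4n+1)|I|<\operatorname{end}(I)\le t.$$

This leaves at most $4n+1\le5n$ intervals of each length. ∎

## 4 Convergence Analysis

An *instance* consists of a dimension, an initial point, losses and oracles satisfying the following assumptions.

**Assumption 1 (Smoothness and initial gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(\hat{\mathbf x}_0)-\inf f\le\mathcal F$, where $L,\mathcal F>0$.

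**Assumption 2 (Stochastic gradients).** Each oracle call uses a fresh independent sample. For all $i$ and $\mathbf x$, we have $\mathbb Eg_i(\mathbf x)=\nabla f_i(\mathbf x)$ and $\mathbb E\|g_i(\mathbf x)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$.

**Assumption 3 (Gradient divergence).** For all $i$ and $\mathbf x$, we have $\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\zeta$.

The divergence condition in [1] is stated along the run. We use the usual pointwise form, which does not depend on the protocol.

**Theorem 1 (Upper bound).** *Let $v>0$ satisfy $v^2\ge\sigma^2/B+\zeta^2$. Set*

$$\ell_v=\log\Big(1+\Big(\frac{L\mathcal F\Psi}{Rv^2}\Big)^{1/4}\Big),\qquad\epsilon^2=\frac{10^4v^2\ell_v^2}{\Psi},\qquad T=\Big\lceil\frac{171L\mathcal Fv^2}{R\epsilon^4}\Big\rceil.$$

*Suppose that $\Psi\ge10^4\ell_v^2$ and $N\ge(T+1)(1+32\zeta/\epsilon)$. Run Algorithm 1 with $\gamma=\epsilon^2/(64BLv^2)$ and with $n$ as in Appendix A.4. Then every user has at most $\Psi$ receptions per period, and on every instance*

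$$\mathbb E\|\nabla f(\hat{\mathbf x}_R)\|^2\le\epsilon^2.$$

**Remark.** The iterates (1) follow SGD with an additive error. The corrections $D_I$ are orthogonal in expectation, although they influence later gradients. Each of the $J$ levels of the tournament therefore contributes a relative squared error of at most $1/n$. Accuracy requires $n$ of order $Jv^2/\epsilon^2$, and Lemma 1 then gives a budget of order $J^2v^2/\epsilon^2$. The full proof is in Appendix A.4.

For $\sigma>0$, write

$$A=\frac{L\mathcal FB\Psi}{R\sigma^2},\qquad\ell=\log(1+A^{1/4}),\qquad\mathcal E_0=\min\Big\{L\mathcal F,\frac{\sigma^2\ell^2}{B\Psi}\Big\}.$$

**Theorem 2 (Lower bound).** *Let $\sigma>0$. For every update-pushing protocol, there is an instance with $f_1=\dots=f_N$ on which the following holds with probability at least $0.99$. Every reference model and every local iterate $\mathbf y$ formed during the $R$ periods satisfies*

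$$\|\nabla f(\mathbf y)\|^2\ge\mathcal E_0/768.$$

*The instance depends on the protocol only through $Q$, which affects its dimension.*

**Remark.** The instance is a chain of blocks. To reveal the next block, a model must move far along one coordinate while keeping the noise coordinates small. Moving far requires a large total weight. The noise in a gradient can be cancelled only by gradients computed later, and their coordinates are bounded. The weights must therefore decrease slowly in chronological order, which forces many of them to be nonzero. The full proof is in Appendix A.5.

Define the minimax error

$$\mathcal E^*=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \min_{0\le r\le R}\mathbb E\|\nabla f(\hat{\mathbf x}_r)\|^2,$$

where the infimum includes the choice of $N$.

**Corollary 1 (Minimax error).** *If $\sigma>0$, $\zeta^2\le\sigma^2/B$ and $\Psi\ge10^4\ell^2$, then*

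$$\mathcal E_0/800\le\mathcal E^*\le2\cdot10^4\,\mathcal E_0.$$

For $A\le1$, the term $\sigma^2\ell^2/(B\Psi)$ has the order $\sqrt{L\mathcal F\sigma^2/(B\Psi R)}$ predicted by the count in Section 1. For $A\ge2$, it has order $\sigma^2\log^2A/(B\Psi)$, which is smaller than that prediction by a factor of order $\sqrt A/\log^2A$. In this second regime, additional periods help only inside the logarithm.

**Corollary 2 (Budget threshold).** *Let $\zeta^2\le\sigma^2/B$ and $0<\epsilon^2\le\min\{\sigma^2/B,\ L\mathcal F/10^4\}$.*

1. *If $\Psi\le\sigma^2/(800B\epsilon^2)$, the least $R$ with $\mathcal E^*\le\epsilon^2$ is $\Theta\big(L\mathcal F\sigma^2/(B\Psi\epsilon^4)\big)$.*
2. *For $R=1$, the least $\Psi$ with $\mathcal E^*\le\epsilon^2$ is $\Theta\big(\frac{\sigma^2}{B\epsilon^2}\log^2\frac{L\mathcal F}{\epsilon^2}\big)$.*

Thus, at the threshold, a squared-logarithmic increase in the budget reduces the number of unifications from order $L\mathcal F/\epsilon^2$ to one. Both corollaries are proved in Appendix A.6. We have not optimized the constants.

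**Remark (Size of the weights).** For $B=1$, multiplying $\gamma$ by $T$ and dividing all weights by $T$ leaves the reference models unchanged. Each user's weights are then nonnegative and sum to at most one per period. For $B>1$, our protocol uses amplification at the receiver.

Large steps or large weights are unavoidable, as a standard example shows. Suppose that $|q|\le1$ and $\gamma>0$ is fixed, and put $\delta^2=\min\{L\mathcal F,\mathcal F/(2B\gamma\Psi R)\}$. Start at $0$ and use exact gradients of a scalar loss whose slope is $-\delta$ up to $\mathcal F/(2\delta)$ and then rises to zero at rate $L$. Its gap is at most $\mathcal F$. The unified model moves at most $B\gamma\Psi\delta$ per period, so the error stays at $\delta^2$.

## 5 Concluding Remarks and Future Directions

We have determined the minimax error of update pushing up to a constant factor, for a freely designed network with $\zeta^2\le\sigma^2/B$ and $\Psi\ge10^4\ell^2$. Gradients that never reach the hub do not improve the order of the error below a budget threshold. Well above it, they improve the error by a polynomial factor. Three questions remain open.

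- **Very low noise.** Our bounds need not match when $\Psi<10^4\ell^2$. For $\sigma=\zeta=0$, choosing $v$ so that $\ell_v=\sqrt\Psi/100$ in Theorem 1 gives error at most $(L\mathcal F\Psi/R)(e^{\sqrt\Psi/100}-1)^{-4}$. We have no positive lower bound on $\mathcal E^*$ in this case.
- **Strong heterogeneity.** Theorem 1 allows any $\zeta$, but Theorem 2 uses identical losses. The optimal dependence on $\zeta$ is unresolved when $\zeta^2\gg\sigma^2/B$.
- **Prescribed networks.** The lower bound applies to every topology and to unreliable links. Matching it with few users, a fixed graph or packet losses would require further ideas.

# APPENDIX

## A Proofs

Theorem 1 uses Lemma 1, Proposition A.1 and Lemma A.1. Theorem 2 uses Proposition A.2 and Lemmas A.2 and A.3.

### A.1 Preliminaries

**Notation for the upper bound.** We analyze the *full run*, in which all $R$ periods are executed with hub $i_T$. The output of Algorithm 1 is distributed as a uniformly chosen one of the $RT$ training points of this run.

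Put $\eta=B\gamma$ and $\alpha=\epsilon^2/v^2$. The hypotheses of Theorem 1 give $\alpha\le1$ and $L\eta=\alpha/64$. Within a period, define

$$\mathbf g_t=-\frac{\Delta_t}\eta,\qquad\mathbf e_t=-\frac1\eta\sum_{I:\ t_I\le t<t_I+n|I|}\frac{D_I}{n|I|},\qquad P_t=\mathbb E\|\nabla f(\mathbf x_t)\|^2.$$

Then $\mathbf g_t$ is the mean of the $B$ oracle answers in training $t$, and (1) gives

$$\mathbf x_{t+1}=\mathbf x_t-\eta(\mathbf g_t+\mathbf e_t).\tag{A.1}$$

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All second moments below are finite, by induction using Assumptions 1 and 2.

**The hard function.** Fix integers $S,K,\Lambda\ge1$ and a real $\mu>0$. Put $M=2(e^\mu-1)$ and $j_*=\lceil\log_2K\rceil$. For $0\le j\le j_*$, let

$$s_j=\sqrt{\frac{6\cdot2^j}K},\qquad\tau_j=\frac{2^j\mu}{2K},\qquad\sigma_j=\frac{2s_j}{\tau_j}.$$

These satisfy

$$s_j^2=\frac{12\tau_j}\mu,\qquad\sum_j\sigma_j^2=\frac{96K}{\mu^2}\sum_j2^{-j}\le\frac{192K}{\mu^2}.\tag{A.2}$$

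A *block* is a vector $\mathbf u=(a,\mathbf z)$. Here $a\in\mathbb R$, and $\mathbf z$ has coordinates $z_{j,\omega}$ for $0\le j\le j_*$ and $1\le\omega\le\Lambda$. Define

$$
\begin{aligned}
\phi(t)&=\int_{-\infty}^t(1-|r|)_+\,dr,\\
H(\mathbf u)&=-\int_0^a\min\{1,(M+3-t)_+\}\,dt+\sum_{j,\omega}\int_0^{|z_{j,\omega}|}\min\{t,s_j\}\,dt,\\
W(\mathbf z)&=\sum_{j,\omega}\int_0^{|z_{j,\omega}|}\min\{t,(2s_j-t)_+\}\,dt,\\
\Gamma(\mathbf u)&=\phi(a-M-1)\,\phi(2-W(\mathbf z)).
\end{aligned}
$$

The function $\phi$ rises from $0$ at $-1$ to $1$ at $1$. Its derivative lies in $[0,1]$ and is $1$-Lipschitz. Consequently,

$$\Gamma>0\iff a>M\text{ and }W<3,\qquad\Gamma=1\iff a\ge M+2\text{ and }W\le1.\tag{A.3}$$

The $(j,\omega)$ term of $W$ lies between $\frac12\min\{|z_{j,\omega}|,s_j\}^2$ and $\min\{|z_{j,\omega}|,s_j\}^2$. It equals $s_j^2$ when $|z_{j,\omega}|\ge2s_j$. Since $\min\{t,(2s_j-t)_+\}\le\min\{t,s_j\}$, we also have $\|\nabla W\|^2\le2W$.

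The hard function has $S$ blocks:

$$h(\mathbf u_1,\dots,\mathbf u_S)=\sum_{k=1}^SH(\mathbf u_k)+\sum_{k=2}^S\big(1-\Gamma(\mathbf u_{k-1})\big)\phi(a_k).$$

**The hard oracle.** At a query point, let $k$ be the largest index with $\nabla_{\mathbf u_k}h\ne0$, or $1$ if there is none. Draw a uniform *label* $\omega\in\{1,\dots,\Lambda\}$ and an independent fair sign $\chi$. Return $\nabla h$ with $\chi\sigma_j$ added to coordinate $(j,\omega)$ of block $k$, for every $j$.

We call $k$ the *rank* of the answer. An answer vanishes on every block above its rank. The oracle is unbiased, and (A.2) bounds its variance.

### A.2 Propositions

**Proposition A.1 (Quality of one update).** *Under the hypotheses of Theorem 1, for $0\le t<T$,*

$$\mathbb E\langle\nabla f(\mathbf x_t),\mathbf g_t\rangle\ge\frac{29}{32}P_t-\frac{\epsilon^2}{32},\qquad\mathbb E\|\mathbf g_t\|^2\le\frac54(P_t+v^2).$$

*Proof.* Let $\mathcal H$ be generated by the earlier periods, all tournament signs, and the users and samples of trainings $0,\dots,t-1$. Then $\mathbf x_t$ is $\mathcal H$-measurable. Given $\mathcal H$, the user $i=i_t$ is uniform among the $N-t$ unused users.

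Write $\mathbf p=\nabla f(\mathbf x_t)$ and $\bar{\mathbf p}=\mathbb E[\nabla f_i(\mathbf x_t)\mid\mathcal H]$. The deviations $\nabla f_j(\mathbf x_t)-\mathbf p$ sum to zero over all users, so

$$\|\bar{\mathbf p}-\mathbf p\|\le\frac{t\zeta}{N-t}\le\frac\epsilon{32}.$$

Let $\boldsymbol\xi_b=g_i(\mathbf y_b)-\nabla f_i(\mathbf y_b)$. Then $\mathbf g_t=\mathbf p+\boldsymbol\nu+\boldsymbol\beta$, where

$$\boldsymbol\nu=\nabla f_i(\mathbf x_t)-\bar{\mathbf p}+\frac1B\sum_b\boldsymbol\xi_b,\qquad\boldsymbol\beta=\bar{\mathbf p}-\mathbf p+\frac1B\sum_b\big(\nabla f_i(\mathbf y_b)-\nabla f_i(\mathbf x_t)\big).$$

Given $\mathcal H$ and $i$, the $\boldsymbol\xi_b$ are martingale differences. Hence $\mathbb E[\boldsymbol\nu\mid\mathcal H]=0$ and $\mathbb E\|\boldsymbol\nu\|^2\le\zeta^2+\sigma^2/B\le v^2$.

Let $\delta=\max_{b<B}\|\mathbf y_b-\mathbf x_t\|_{L^2}$. Summing the local steps gives

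$$\delta\le\eta\big(\sqrt{P_t}+\zeta+L\delta\big)+\gamma\sqrt B\,\sigma\le\eta\big(\sqrt{P_t}+\sqrt2\,v+L\delta\big).$$

Since $L\eta=\alpha/64$, $\alpha\le1$ and $\alpha v\le\epsilon$, it follows that $L\delta\le(\sqrt{P_t}+\sqrt2\,\epsilon)/63$. Therefore

$$\|\boldsymbol\beta\|_{L^2}\le\frac\epsilon{32}+L\delta\le\frac{\sqrt{P_t}+\epsilon}{16}.$$

The first claim follows from

$$\mathbb E\langle\mathbf p,\mathbf g_t\rangle\ge P_t-\frac{P_t+\epsilon\sqrt{P_t}}{16}\qquad\text{and}\qquad\epsilon\sqrt{P_t}\le\frac{P_t+\epsilon^2}2.$$

For the second, $\epsilon\le v$ gives $\|\mathbf g_t\|_{L^2}\le(1+\sqrt2/16)\sqrt{P_t+v^2}$, and $(1+\sqrt2/16)^2<5/4$. ∎

**Proposition A.2 (Properties of the hard function).**

- *(a) $\nabla h$ is $20$-Lipschitz, and $h(0)-\inf h\le3Se^\mu$.*
- *(b) $|\partial_{a_k}h|\le2$. If $z$ is coordinate $(j,\omega)$ of any block, then $\min\{|z|,s_j\}\le|\partial_zh|\le2\min\{|z|,s_j\}$.*
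- *(c) If $k\ge2$, $\mathbf u_k=0$ and $\Gamma(\mathbf u_{k-1})=0$, then $\nabla_{\mathbf u_k}h=0$.*
- *(d) If $\Gamma(\mathbf u_S)<1$, then $\|\nabla h\|\ge1$.*

*Proof.* Use the conventions $\Gamma(\mathbf u_0)=1$ and $\phi(a_{S+1})=0$. For the coordinates of block $k$,

$$
\begin{aligned}
\partial_{a_k}h={}&-\min\{1,(M+3-a_k)_+\}+(1-\Gamma(\mathbf u_{k-1}))\phi'(a_k)\\
&-\phi'(a_k-M-1)\,\phi(2-W(\mathbf z_k))\,\phi(a_{k+1}),\\
\partial_zh={}&\operatorname{sgn}(z)\big[\min\{|z|,s_j\}+\pi_k\min\{|z|,(2s_j-|z|)_+\}\big],
\end{aligned}
$$

where $\pi_k=\phi(a_k-M-1)\,\phi'(2-W(\mathbf z_k))\,\phi(a_{k+1})\in[0,1]$. These formulas give (b). They also give (c), because $\phi'(0)=1$ and $\phi'(-M-1)=0$.

For (d), take the first $k$ with $\Gamma(\mathbf u_k)<1$, so that $\Gamma(\mathbf u_{k-1})=1$. By (A.3), either $a_k<M+2$ or $W(\mathbf z_k)>1$. In the first case, $\partial_{a_k}h\le-1$. In the second, (b) gives $\|\nabla_{\mathbf z_k}h\|^2\ge W(\mathbf z_k)>1$.

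For the gap in (a), note that $h(0)=(S-1)/2$ and $h\ge-S(M+5/2)$. The gap is at most $S(M+3)\le3Se^\mu$.

It remains to bound the curvature. The gradient of $h$ is locally Lipschitz, so it suffices to bound the absolute second derivative almost everywhere along each line. A coupling term has the form

$$\phi(a')-\phi(a-M-1)\,\phi(2-W(\mathbf z))\,\phi(a').$$

Consider a direction whose components in $a,\mathbf z,a'$ have norms $d_1,d_2,d_3$. The three factors of the product lie in $[0,1]$. The middle factor is constant where $W>3$. Where $W\le3$, we have $\|\nabla W\|^2\le6$, and $\nabla W$ is $1$-Lipschitz everywhere.

The first derivatives of the factors are thus bounded by $d_1,\sqrt6\,d_2,d_3$, and their second derivatives by $d_1^2,7d_2^2,d_3^2$. The absolute second derivative of the coupling term is at most

$$(d_1+\sqrt6\,d_2+d_3)^2+d_2^2+d_3^2\le9(d_1^2+d_2^2+d_3^2).$$

Each coordinate occurs in at most two coupling terms, and $\nabla H$ is $1$-Lipschitz. The total constant is at most $19$. ∎

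### A.3 Lemmas

**Lemma A.1 (Cost of thinning).** *If $J\ge0$ is an integer and $T\le n2^{J+1}$, then in each period of the full run,*

$$\sum_{t<T}\mathbb E\|\mathbf e_t\|^2\le\frac Jn\sum_{t<T}\mathbb E\|\mathbf g_t\|^2.$$

*Proof.* Only intervals with $t_I<T$ contribute. They lie in $\{0,\dots,T-1\}$ and satisfy $2\le|I|\le2^J$. Each index belongs to at most $J$ of them.

A proper dyadic subinterval has a strictly smaller starting time $t_I$. Induction on (1) therefore shows:

$$\text{among the signs of this period, }\Delta_u\text{ depends only on those }c_I\text{ with }t_I<u.\tag{A.4}$$

*Second moments.* For $u\in I$, the event $\operatorname{win}(I)=u$ has probability $1/|I|$. It is determined by signs of intervals containing $u$, whose starting times exceed $u$. By (A.4), it is independent of $\Delta_u$. Hence $\mathbb E\|G_I\|^2=|I|\sum_{u\in I}\mathbb E\|\Delta_u\|^2$, and

$$\mathbb E\|D_I\|^2\le2\mathbb E\|G_{I'}\|^2+2\mathbb E\|G_{I''}\|^2=|I|\sum_{u\in I}\mathbb E\|\Delta_u\|^2.$$

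*Orthogonality.* Let $I_1\ne I$ with $t_{I_1}\le t_I$. Then $I\not\subseteq I_1$, and all indices in $I\cup I_1$ are smaller than $t_I$. By (A.4), neither $D_{I_1}$ nor $G_{I'}-G_{I''}$ depends on $c_I$. Averaging over $c_I$ gives $\mathbb E\langle D_I,D_{I_1}\rangle=0$.

Each $I$ appears in at most $n|I|$ of the errors $\mathbf e_t$. Thus

$$\sum_{t<T}\mathbb E\|\mathbf e_t\|^2\le\sum_{I:\,t_I<T}\frac{\mathbb E\|D_I\|^2}{\eta^2n|I|}\le\frac Jn\sum_{u<T}\mathbb E\|\mathbf g_u\|^2.\qquad∎$$

In the next two lemmas, a protocol starts at $0$, and all users have the loss $h$ and the hard oracle. We fix an outcome in which **all oracle calls draw distinct labels**. Every point formed lies in the span of the earlier answers.

**Lemma A.2 (Few answers cannot complete a block).** *Let $\mathbf u=(a,\mathbf z)$ be block $k$ of any real linear combination of at most $K$ answers of rank $k$. Then $\Gamma(\mathbf u)=0$.*

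*Proof.* List these answers chronologically, with coefficients $b_1,b_2,\dots$ and labels $\omega_1,\omega_2,\dots$.

By Proposition A.2(b), the partial derivative in a $z$-coordinate vanishes when that coordinate is zero. By induction over all oracle calls, coordinate $(j,\omega_p)$ of block $k$ is zero in every answer that precedes answer $p$. It is also zero in the query point of answer $p$. In answer $p$ it therefore equals $\pm\sigma_j$. In every later answer its absolute value is at most $2s_j$, since the label is not drawn again.

Put

$$Z_p=1+\sum_{p'>p}|b_{p'}|,\qquad\theta_p=\frac{|b_p|}{Z_p}.$$

Whenever $\theta_p\ge\tau_j$, we obtain

$$|z_{j,\omega_p}|\ge\sigma_j\theta_pZ_p-2s_j(Z_p-1)\ge2s_j.\tag{A.5}$$

This coordinate then contributes $s_j^2$ to $W(\mathbf z)$.

Suppose that $\Gamma(\mathbf u)>0$, so that $a>M$ and $W(\mathbf z)<3$. The $a$-coordinate carries no noise, so $M<2\sum_p|b_p|$. Since $1+\theta_p=Z_{p-1}/Z_p$,

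$$\sum_p\theta_p\ge\sum_p\log(1+\theta_p)=\log Z_0>\log(1+M/2)=\mu.$$

If some $\theta_p\ge\tau_{j_*}$, then (A.5) gives $W\ge s_{j_*}^2\ge6$, a contradiction.

Otherwise, each $p$ with $\theta_p\ge\tau_0$ has a scale $j$ with $\tau_j\le\theta_p<2\tau_j$. By (A.2) and (A.5), it contributes more than $6\theta_p/\mu$ to $W$. Different $p$ contribute through different coordinates. The remaining $\theta_p$ sum to at most $K\tau_0=\mu/2$. Hence $W>(6/\mu)(\mu/2)=3$, again a contradiction. ∎

**Lemma A.3 (Slow progress).** *Let $m\ge1$ be an integer, $K=2B\Psi m$ and $Sm\ge R$. Then every reference model and local iterate formed in the $R$ periods has $\|\nabla h\|\ge1$.*

*Proof.* We prove the following for $k=1,\dots,S$:

> In the periods numbered at most $km$, every point formed has $\Gamma(\mathbf u_k)=0$, and every answer has rank at most $k$.

By induction on $k$, all answers in the periods numbered at most $(k-1)m$ have rank below $k$. This is vacuous for $k=1$. All points in those periods therefore have $\mathbf u_k=0$, and $\Gamma(0)=0$. If $(k-1)m\ge R$, there is nothing more to prove.

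Otherwise, proceed chronologically through the next $m$ periods, or until the run ends. Consider a point $\mathbf y$ such that all earlier answers have rank at most $k$. Trace its reference model back through the hubs. Each period contributes at most $\Psi$ updates, and each update combines $B$ answers. The current training contributes at most $B$ further answers. Thus $\mathbf y-\hat{\mathbf x}_{(k-1)m}$ is a combination of at most $B\Psi m+B\le K$ answers.

Both $\hat{\mathbf x}_{(k-1)m}$ and all answers of rank below $k$ vanish on block $k$. Lemma A.2 therefore gives $\Gamma(\mathbf u_k)=0$ at $\mathbf y$. All higher blocks of $\mathbf y$ are zero, so by Proposition A.2(c) the gradient vanishes on them. An answer at $\mathbf y$ thus has rank at most $k$. This completes both inductions.

Finally, take $k=S$ and apply Proposition A.2(d). ∎

### A.4 Proof of Theorem 1

**Choice of $n$.** Put $A_v=(e^{\ell_v}-1)^4=L\mathcal F\Psi/(Rv^2)$. Then

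$$T=\Big\lceil\frac{171A_v\Psi}{10^8\ell_v^4}\Big\rceil,\qquad\alpha=\frac{10^4\ell_v^2}\Psi.$$

We choose $J$ and $n$ so that the reception budget holds and

$$T\le n2^{J+1},\qquad J/n\le\alpha/16.\tag{A.6}$$

If $\ell_v\le1$, then $A_v\le9\ell_v^4$, so $T\le\Psi$. Take $J=0$ and $n=T$. No user receives more than $T$ updates, and (A.6) holds.

If $\ell_v>1$, take $J=\lceil6\ell_v\rceil\le7\ell_v$ and $n=\lfloor\Psi/(5J)\rfloor$. Since $\Psi\ge5J$, we have $n\ge\Psi/(10J)$. Hence

$$J/n\le490\ell_v^2/\Psi\le\alpha/16.$$

Also $2^J\ge e^{4\ell_v}\ge A_v$. The integer $n2^{J+1}$ is therefore at least $A_v\Psi/(35\ell_v)$, and so at least $T$. Lemma 1 bounds the number of receptions by $5nJ\le\Psi$.

**Descent.** Write $\mathbf p_t=\nabla f(\mathbf x_t)$. Smoothness and (A.1) give

$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\eta\langle\mathbf p_t,\mathbf g_t+\mathbf e_t\rangle+L\eta^2\big(\|\mathbf g_t\|^2+\|\mathbf e_t\|^2\big).$$

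Use $|\langle\mathbf p_t,\mathbf e_t\rangle|\le\frac14\|\mathbf p_t\|^2+\|\mathbf e_t\|^2$, which needs no independence. With Proposition A.1, this gives

$$\frac{\mathbb Ef(\mathbf x_{t+1})-\mathbb Ef(\mathbf x_t)}\eta\le-\frac{21}{32}P_t+\frac{\epsilon^2}{32}+\frac{65}{64}\mathbb E\|\mathbf e_t\|^2+\frac\alpha{64}\mathbb E\|\mathbf g_t\|^2.$$

Sum over one period. By Lemma A.1, (A.6) and Proposition A.1, the last two terms total at most

$$\frac{81\alpha}{1024}\sum_{t<T}\mathbb E\|\mathbf g_t\|^2\le\frac{405}{4096}\sum_{t<T}(\alpha P_t+\epsilon^2)\le\frac18\sum_{t<T}(P_t+\epsilon^2).$$

Each period of the full run starts at the point $\mathbf x_T$ of the previous one, so the function values telescope across periods. Let $\bar P$ be the mean of $P_t$ over all $RT$ trainings. Then

$$\frac{17}{32}\bar P\le\frac{\mathcal F}{\eta RT}+\frac5{32}\epsilon^2\le\Big(\frac{64}{171}+\frac5{32}\Big)\epsilon^2\le\frac{17}{32}\epsilon^2.$$

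The expected squared gradient norm at the output of Algorithm 1 equals $\bar P$. ∎

### A.5 Proof of Theorem 2

Take $\Lambda=50Q^2$, where we may assume $Q\ge1$. By a union bound, all labels are distinct with probability at least $0.99$.

For $S\le R$ and $\mu$ chosen below, put $m=\lceil R/S\rceil$, $K=2B\Psi m$ and $U=\sigma^2/(B\Psi)$. Set

$$\delta^2=\min\Big\{\frac{L\mathcal F}{60Se^\mu},\ \frac{\mu^2U}{384m}\Big\},\qquad f_i(\mathbf x)=\frac{20\delta^2}L\,h\Big(\frac{L\mathbf x}{20\delta}\Big),\qquad\hat{\mathbf x}_0=0.$$

The oracle returns $\delta$ times the hard oracle's answer at $L\mathbf x/(20\delta)$. Proposition A.2(a) and (A.2) verify Assumptions 1 and 2. Assumption 3 holds because the losses coincide.

The rescaling only changes step sizes, which are arbitrary in Definition 1. By Lemma A.3, when the labels are distinct, every point formed has $\|\nabla f\|^2\ge\delta^2$.

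It remains to show $\delta^2\ge\mathcal E_0/768$. Recall that $A=L\mathcal F/(RU)$ and $\ell^2\le\sqrt A$.

If $A\ge1$, take $S=R$ and $\mu=\ell$. Then $m=1$ and $e^\mu\le2A^{1/4}$, so

$$\delta^2\ge\min\Big\{\frac{UA^{3/4}}{120},\frac{U\ell^2}{384}\Big\}=\frac{U\ell^2}{384}.$$

If $A<1$, take $S=\lceil R\sqrt A\rceil$ and $\mu=1$. Then $m\le2/\sqrt A$ and $S\le2\max\{1,R\sqrt A\}$, so

$$\delta^2\ge\min\Big\{\frac{L\mathcal F}{120e},\frac{U\sqrt A}{120e},\frac{U\sqrt A}{768}\Big\}\ge\frac{\mathcal E_0}{768}.\qquad∎$$

### A.6 Proofs of the Corollaries

*Corollary 1.* Theorem 2 gives $\mathcal E^*\ge0.99\,\mathcal E_0/768\ge\mathcal E_0/800$, with no condition on $\Psi$ or $\zeta$.

For the upper bound, apply Theorem 1 with $v^2=2\sigma^2/B$. Then $\ell_v\le\ell$, so its budget condition holds and the error is at most $2\cdot10^4\sigma^2\ell^2/(B\Psi)$. Smoothness also gives $\|\nabla f(\hat{\mathbf x}_0)\|^2\le2L\mathcal F$. ∎

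*Corollary 2.* Put $s=B\Psi\epsilon^2/\sigma^2\le\Psi$ and $\kappa=L\mathcal F/\epsilon^2\ge10^4$, so that $A=\kappa s/R$.

By the lower bound above, $\mathcal E^*\le\epsilon^2$ requires $\ell^2\le800s$. Conversely, $2\cdot10^4\ell^2\le s$ is sufficient by Corollary 1, whose budget condition then follows from $s\le\Psi$.

For part 1, we have $800s\le1$. The necessary condition forces $\ell\le1$, and hence

$$\frac{\kappa s}R=A\le9\ell^4\le9\cdot800^2s^2.\tag{A.7}$$

Thus $R=\Omega(\kappa/s)$. Since $\ell^4\le A$, the sufficient condition holds whenever $R\ge4\cdot10^8\kappa/s$.

For part 2, let $R=1$ and suppose $\mathcal E^*\le\epsilon^2$. If $800s\le1$, then (A.7) gives $\kappa\le7200$, which is excluded. Therefore $s>1/800$, and

$$800s\ge\ell^2\ge\tfrac1{16}\log^2(\kappa/800).$$

This gives $s=\Omega(\log^2\kappa)$. Conversely, $2\cdot10^4\log^2(1+(\kappa s)^{1/4})\le s$ holds for all $s\ge C\log^2\kappa$, with a universal constant $C$. Rounding $\Psi$ up does not change its order, because $\sigma^2/(B\epsilon^2)\ge1$. ∎
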